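\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title[Marginal Polytopes and Semidefinite Relaxations]
{Marginal Polytopes, Short Parity Checks, and Semidefinite Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well semidefinite programs can approximate the convex hull of a
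binary linear code of length $n$ in a uniformly random $\pm1$ direction. For
every code, a relaxation of size $\e^{o(n)}$ does no better, up to an error
$o(n)$, than the moment relaxation built from the parity checks of weight
$o(n)$. We give a criterion, in terms of the short words of the dual code, for
all such relaxations to fail. It is applied to the pair interaction model on a
random $d$-regular graph with $N$ vertices and random $\pm1$ couplings. For
large fixed $d$ and some $c=c(d)>0$, with high probability no relaxation of
the marginal polytope of size $\e^{cN}$ improves on the eigenvalue bound by
more than a factor $1-o_d(1)$, although the true optimum is smaller by a
constant factor.
\end{abstract}

\maketitle

\section{Introduction}
Finding the most probable state of a hierarchical model means maximizing a
linear function over its marginal polytope. Maximum likelihood decoding is the
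same task for the convex hull of a linear code. Kahle, Wenzel, and Ay
\cite{KWA} showed that for binary variables the first kind of polytope is a
special case of the second: in suitable coordinates its vertices form a group.
These polytopes are rarely tractable, and in both fields they are replaced by
larger convex sets with a short linear or semidefinite description
\cite{FWK,WJ}. We ask which replacement is best for a given model, and how
good it is.

We answer the first question for uniformly random $\pm1$ objectives and
relaxations of subexponential size. For each individual code of length $n$,
the moment relaxations of degree $o(n)$ are optimal up to an error $o(n)$
(Corollary~\ref{cor:optimal}). This follows from our main result,
Theorem~\ref{thm:main}, which says that noise that the short parity checks
cannot detect deceives every small relaxation. The group structure of the
vertices is essential in the proof.

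We answer the second question, asymptotically in $d$, for pair interactions
with random $\pm1$ couplings on a random $d$-regular graph with $N$ vertices.
The expected optimum is less than $0.84\sqrt d\,N$, while the largest
eigenvalue certifies only about $\sqrt d\,N$. For $d\geq d_0(\varepsilon)$ and
some $c=c(d,\varepsilon)>0$, with high probability every relaxation of size
$\e^{cN}$ has mean value at least $(1-\varepsilon)\sqrt d\,N$, even if it is
designed for the graph (Theorem~\ref{thm:graph}). The leading constant and the
order of the exponent are both best possible.

Lee, Raghavendra, and Steurer \cite{LRS} proved that moment relaxations are
optimal among semidefinite relaxations of polynomial size for constraint
satisfaction problems, in the worst case over all instances. We follow their
plan of approximating matrix valued functions by sums of squares. Exponential
lower bounds for semidefinite formulations were obtained recently for matchings
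\cite{OAI}, for constraint satisfaction \cite{KL}, and from bounded
independence \cite{BI}. The last work is the closest to ours. Bounded
independence corresponds to codes without short parity checks, whereas we allow
arbitrary codes. This matters for graphs of degree at least three, which always
have cycles of logarithmic length.

For random instances, it has been conjectured that a planted distribution which
polynomials of low degree cannot detect also deceives the moment relaxations
\cite{BHKKMP,HKPRSS}. Theorem~\ref{thm:main} proves a statement of this type
for linear codes and linear degree, and for all semidefinite relaxations.
Linear relaxations of random constraint satisfaction problems were treated in
\cite{BR}. Evidence that the eigenvalue bound is hard to beat was given in
\cite{BKW,BBKMW}. The unconditional results on this question known to us
concern specific hierarchies: moment relaxations of degree two \cite{MS} and
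four \cite{MRX} for cuts of sparse random graphs, and of degree $N^{\alpha}$,
for a small $\alpha>0$, on the complete graph \cite{GJJPR}.

Section~\ref{sec:prelim} introduces the polytopes and their relaxations. In
Section~\ref{sec:sos} we prove an approximation result for positive
semidefinite functions on the cube. Section~\ref{sec:dual} connects it with the
dual code and contains the main theorem, and Section~\ref{sec:graph} treats
pair interactions.

\section{Preliminaries}\label{sec:prelim}
\subsection{Codeword Polytopes of Hierarchical Models}
We write bits multiplicatively. For $x,z\in\cube$ let $xz$ be the
coordinatewise product, and for $S\subseteq[n]$ put $x^S:=\prod_{j\in S}x_j$.
Logarithms are natural.

\begin{defn}
A \emph{linear code} of length $n$ is a subgroup $C$ of $\cube$. Its
\emph{codeword polytope} is $P(C):=\conv C$. The \emph{dual code} is
\[
C^\perp:=\{S\subseteq[n] : x^S=1\text{ for all }x\in C\},
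\]
and its elements are called \emph{parity checks}.
\end{defn}

\begin{exmp}\label{ex:models}
{\bf (1) Hierarchical models:} Let $\mathcal A$ be a family of $n$ non-empty
subsets of $[N]$, and put
$C_{\mathcal A}:=\{(\sigma^A)_{A\in\mathcal A}:\sigma\in\{\pm1\}^N\}$. If
$\mathcal A$ lists the interactions of a binary hierarchical model, then
$P(C_{\mathcal A})$ is affinely equivalent to its marginal polytope
\cite{KWA}.

{\bf (2) Graphs:} If $\mathcal A$ is the edge set of a graph $G$, we write
$C_G$. Then $P(C_G)$ is the cut polytope, the projection of the marginal
polytope of the pair interaction model to the edge coordinates. The parity
checks are the edge sets in which every vertex has even degree.
\end{exmp}

\subsection{Semidefinite Relaxations}
Let $\psd^r$ be the cone of real positive semidefinite $r\times r$ matrices. We
write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a
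matrix.

\begin{defn}
A \emph{relaxation of size $r$} of $P(C)$ is a set $Q$ with
$C\subseteq Q\subseteq[-1,1]^n$ of the form
$Q=\{\pi(v):v\in\R^k,\ M(v)\succeq0\}$, where $k$ is arbitrary, $\pi$ and $M$
are affine maps, and $M(v)$ is a symmetric $r\times r$ matrix. We put
\[
\val_Q(y):=\sup_{u\in Q}\langle u,y\rangle,\qquad
w(Q):=\frac1n\,\E_y\val_Q(y),
\]
where $y$ is uniform on $\cube$.
\end{defn}

Linear programs with $r$ inequalities and any number of auxiliary variables are
included, by taking $M$ diagonal. The condition $Q\subseteq[-1,1]^n$ can always
be enforced by adding $2n$ to the size. Changing one sign of $y$ changes
$\val_Q(y)$ by at most $2$, so the bounded differences inequality gives
\begin{equation}\label{eq:conc}
\Pr\bigl(|\val_Q(y)-nw(Q)|>tn\bigr)\leq2\e^{-t^2n/2}.
\end{equation}
Thus $w(Q)$ describes the performance of $Q$ on almost all objectives.

\begin{defn}
A \emph{pseudo-distribution of degree $D\geq2$} is a linear functional $\pE$ on
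the functions $\cube\to\R$ of degree at most $D$, such that $\pE1=1$ and
$\pE g^2\geq0$ whenever $\deg g\leq D/2$. The \emph{moment relaxation}
$\mathcal M_D(C)$ consists of the vectors $(\pE x_j)_{j\in[n]}$, where $\pE$
runs through those pseudo-distributions of degree $D$ that satisfy $\pE x^S=1$
for all $S\in C^\perp$ with $|S|\leq D$.
\end{defn}

This is a version of the hierarchies in \cite{Las,GLPT}. Degree bounds need not
be integers. The relaxation $\mathcal M_D(C)$ has size at most
$(2\e n/D)^{D/2}$, which is $\e^{o(n)}$ if $D=o(n)$.

We need the factorization theorem for semidefinite lifts \cite{GPT}, with a
normalization in the spirit of \cite{BDP}.

\begin{prop}\label{prop:fact}
Let $Q$ be a relaxation of size $r$ of $P(C)$. There are matrices
$A_x,B_y\in\psd^{r+1}$, for $x\in C$ and $y\in\cube$, such that
\[
\tr(A_xB_y)=\val_Q(y)-\langle x,y\rangle,\qquad
\tr A_x\leq r+1,\qquad \tr B_y\leq2n,
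\]
and the corner entry $(A_x)_{00}$ equals $1$.
\end{prop}
\begin{proof}
Choose $v_x$ with $\pi(v_x)=x$ and $M(v_x)\succeq0$. Restrict $v$ to the affine
hull of the $v_x$, and $M(v)$ to the sum of the ranges of the $M(v_x)$. Then
$M$ is positive definite at the barycenter of the $v_x$. Let $v_*$ maximize
$\det M$ on their convex hull. After a congruence we have $M(v_*)=I$, and
maximality gives $\tr M(v_x)\leq r$.

The affine function $\val_Q(y)-\langle\pi(v),y\rangle$ is non-negative where
$M(v)\succeq0$. Since $v_*$ is strictly feasible, semidefinite duality writes
it as $b_y+\tr(M(v)B'_y)$ with $b_y\geq0$ and $B_y'\succeq0$. Evaluation at
$v_*$ shows $b_y+\tr B_y'\leq2n$. Take $A_x=1\oplus M(v_x)$ and
$B_y=b_y\oplus B'_y$, padded with zeros.
\end{proof}

\section{Sums of Squares on the Cube}\label{sec:sos}
For $m\in(-1,1)^n$ let $\mu_m(x):=\prod_j(1+m_jx_j)/2$ be the product
distribution with mean $m$. For a function $f$ on $\cube$ with values in a
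Euclidean space, $\|f\|_{q,m}$ is the norm of $|f|$ in $L^q(\mu_m)$, and
$\|f\|_q:=\|f\|_{q,0}$. The functions
\[
\varphi_S(x):=\prod_{j\in S}\frac{x_j-m_j}{\sqrt{1-m_j^2}}
\]
are orthonormal for $\mu_m$, and we write $f=\sum_S\hat f(S)\varphi_S$. For
$0\leq\rho\leq1$ the noise operator is
$T_\rho f(x):=\E_yf(y)\prod_j(1+\rho x_jy_j)$. It is self-adjoint for $\mu_0$,
contracts each $\|\cdot\|_q$, and maps $x^S$ to $\rho^{|S|}x^S$.

A function $P:\cube\to\psd^r$ is a \emph{sum of squares of degree $2a$} if
$P=F^TF$ for a matrix $F$, with any number of rows, whose entries have degree
at most $a$. This section proves the following statement.

\begin{prop}\label{prop:sos}
For all $\rho,\delta\in(0,1)$ there is $c_1>0$ with the following property. If
$n$ is large enough, $r\leq\e^{c_1n}$, and $f:\cube\to\psd^r$, then there is a
sum of squares $P$ of degree $\delta n$ with
\[
\|T_\rho f-P\|_4\leq\e^{-c_1n}\|f\|_4 .
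\]
\end{prop}

The difficulty is that $\rho$ may be close to $1$ while $\delta$ is close to
$0$. We first treat weak correlations, by taking a matrix square root in one
coordinate at a time. To our understanding a device of this kind is used in
\cite{OAI}, and we claim no novelty for it. We then build $T_\rho$ from many
weak steps, by a discrete form of Eldan's stochastic localization \cite{Eld}.

\subsection{Weak correlations}
Recall that for $0\leq\theta\leq1$ the function $t^\theta$ is operator
increasing and $t^{\theta-1}$ is operator decreasing.

\begin{lem}\label{lem:one}
Let $1<p\leq2$, $K\geq1$, $\tau\geq0$, and $16K^2\tau^2\leq p-1$. Let
$A_+,A_-\succeq0$, and let $\psi$ be a random variable with $\E\psi=0$ and
$|\psi|\leq1$. Put
\[
G:=\Bigl(\tfrac{1+\tau\psi}2A_++\tfrac{1-\tau\psi}2A_-\Bigr)^{1/2},\qquad
Z:=(\E G)^2+K\,\E(G-\E G)^2 .
\]
Then $\tr Z^p\leq\frac12(\tr A_+^p+\tr A_-^p)$.
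\end{lem}
\begin{proof}
Write $A_\pm=A\pm\Delta$ and $\theta=p-1$. After restriction to its range, $A$
is positive definite. Let $u_i$ be an orthonormal eigenbasis of $A$ with
eigenvalues $\lambda_i$, and put
\[
J:=\sum_i\langle\Delta u_i,(\lambda_i+A)^{\theta-1}\Delta u_i\rangle .
\]
For $\alpha\geq0$ and $\lambda>0$, Taylor's formula gives
\[
\alpha^p\geq\lambda^p+p\lambda^\theta(\alpha-\lambda)
+\tfrac\theta2(\alpha-\lambda)^2(\alpha+\lambda)^{\theta-1}.
\]
Substitute $A_\pm$ for $\alpha$ and $\lambda_i$ for $\lambda$, evaluate the
quadratic form at $u_i$, and sum over $i$. We have
$(A_\pm-\lambda_i)u_i=\pm\Delta u_i$ and
$\lambda_i+A_\pm\preceq2(\lambda_i+A)$. The linear terms cancel on averaging
over the sign, so
\begin{equation}\label{eq:gain}
\tfrac12(\tr A_+^p+\tr A_-^p)\geq\tr A^p+\tfrac\theta4J .
\end{equation}

Next put $H:=G-A^{1/2}$. From $GH+HA^{1/2}=\tau\psi\Delta$ we get
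$Hu_i=\tau\psi(\sqrt{\lambda_i}+G)^{-1}\Delta u_i$. Since $\tau\leq1/2$ and
$-A\preceq\Delta\preceq A$, we have
$(\sqrt{\lambda_i}+G)^2\succeq\lambda_i+G^2\succeq(\lambda_i+A)/2$. Hence
\[
\tr(A^\theta H^2)=\sum_i\lambda_i^\theta|Hu_i|^2
\leq2\tau^2\sum_i\lambda_i^\theta
\langle\Delta u_i,(\lambda_i+A)^{-1}\Delta u_i\rangle\leq2\tau^2J .
\]
The matrix $\Gamma:=\E(G-\E G)^2$ satisfies $\Gamma\preceq\E H^2$ and
$\Gamma\preceq\E G^2=A$. Moreover $Z=A+(K-1)\Gamma\preceq KA$. By convexity of
$X\mapsto\tr X^p$,
\[
\tr Z^p-\tr A^p\leq p(K-1)\tr(Z^\theta\Gamma)
\leq2K^2\tr(A^\theta\Gamma)\leq4K^2\tau^2J .
\]
Comparison with \eqref{eq:gain} finishes the proof.
\end{proof}

\begin{lem}\label{lem:tensor}
Let $p,K,\tau$ be as in Lemma~\ref{lem:one}, and let $H:\cube\to\psd^R$. Let
$\psi_j(x_j)\in[-1,1]$ have mean zero under $\mu_m$ for each $j$. Then there is
a matrix valued function $G$ with $R$ columns such that
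\begin{gather*}
G(x)^TG(x)=\E_yH(y)\prod_j\bigl(1+\tau y_j\psi_j(x_j)\bigr),\\
\tr\Bigl(\sum_SK^{|S|}\hat G(S)\hat G(S)^T\Bigr)^p\leq\E_y\tr H(y)^p .
\end{gather*}
\end{lem}
\begin{proof}
For $n=0$ take $G=H^{1/2}$. For $n\geq1$ write $x=(x',x_n)$, and let
$G_\pm(x')$ be obtained by induction from $H(\cdot,\pm1)$. Then
$G_\pm(x')=W_\pm U(x')$, where $W_\pm$ is the row of blocks
$K^{|S|/2}\hat G_\pm(S)$ and $U(x')$ is the column of blocks
$K^{-|S|/2}\varphi_S(x')I_R$, both indexed by $S\subseteq[n-1]$. Put
$A_\pm:=W_\pm^TW_\pm$. This matrix has the same non-zero eigenvalues as
$W_\pm W_\pm^T$, so $\frac12(\tr A_+^p+\tr A_-^p)\leq\E\tr H^p$.

Write the square root in Lemma~\ref{lem:one}, with $\psi=\psi_n(x_n)$, as
$G_0+G_1\varphi_{\{n\}}(x)$, and define
$G(x):=(G_0+G_1\varphi_{\{n\}}(x))U(x')$. The first formula follows by
multiplying out. The sum in the second formula equals $G_0^2+KG_1^2$, which is
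the matrix $Z$ of Lemma~\ref{lem:one}.
\end{proof}

\subsection{Accumulating weak steps}
Fix $b\in(0,1)$. By hypercontractivity \cite[Theorem 10.21]{OD} there is
$\kappa=\kappa(b)\geq1$ such that
\begin{equation}\label{eq:hyper}
\|g\|_{8,m}\leq\kappa^k\|g\|_{2,m}
\qquad\text{if }m\in[-b,b]^n\text{ and }\deg g\leq k.
\end{equation}
This extends to matrix valued $g$, by the triangle inequality in $L^4$ applied
to the squares of the entries. Put $K:=\e^3\kappa^2$ and
$L_*:=\max\{14,\log\frac2{1-b}\}$.

For $m\in[-b,b]^n$, a step size $\tau\in(0,1]$, and $y\in\cube$, define
\[
m^y_j:=m_j+\tfrac\tau2\,y_j(b^2-m_j^2).
\]
Then $m^y\in[-b,b]^n$, and
\begin{equation}\label{eq:ratio}
\frac{\mu_{m^y}(x)}{\mu_m(x)}=\prod_j\bigl(1+\tau y_j\psi_j(x_j)\bigr),\qquad
\psi_j(x_j):=\frac{x_j(b^2-m_j^2)}{2(1+m_jx_j)} .
\end{equation}
These $\psi_j$ lie in $[-1,1]$ and have mean zero under $\mu_m$.

\begin{lem}\label{lem:step}
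Let $a\geq1$, $L:=\log(\e n/a)\geq L_*$, $\tau:=1/(4K\sqrt L)$, $r\leq\e^a$,
and $m\in[-b,b]^n$. For each $y$ let $P_y:\cube\to\psd^r$ be a sum of squares
of degree $2a$. Then there is a sum of squares $P$ of degree $14aL$ with
\[
\Bigl\|P-\E_y\frac{\mu_{m^y}}{\mu_m}P_y\Bigr\|_{4,m}\leq\e^{-a}\nu,
\qquad\text{where }\nu:=\bigl(\E_y\|P_y\|_{4,m^y}^4\bigr)^{1/4}.
\]
\end{lem}
\begin{proof}
Let $\Lambda\leq\e^{aL}$ be the number of sets $S$ with $|S|\leq a$, and let
$V(x)$ be the column of the corresponding blocks $x^SI_r$. Its operator norm is
$\sqrt\Lambda$. Write $P_y=F_y^TF_y$ with $F_y=W_yV$, and put
$H(y):=W_y^TW_y$, a matrix of order $R=r\Lambda\leq\e^{2aL}$.

We have $\tr H(y)=\|F_y\|_2^2\leq\max_x|F_y(x)|^2$. Expand $F_y$ in the
orthonormal basis for $\mu_{m^y}$, whose elements satisfy
$\varphi_S^2\leq(2/(1-b))^{|S|}\leq\e^{L|S|}$. The Cauchy--Schwarz inequality
gives
\[
\tr H(y)\leq\e^{2aL}\|F_y\|_{2,m^y}^2
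\leq\e^{2aL}\sqrt r\,\|P_y\|_{4,m^y}\leq\e^{3aL}\|P_y\|_{4,m^y}.
\]
Apply Lemma~\ref{lem:tensor} with $p=L/(L-1)$. By \eqref{eq:ratio}, the
function to be approximated is $V^TG^TGV$.

Let $G_k:=\sum_{|S|=k}\hat G(S)\varphi_S$ and
$Z_k:=K^k\sum_{|S|=k}\hat G(S)\hat G(S)^T$. Then
$(\tr Z_k^p)^{1/p}\leq\e^{3aL}\nu$, and the rank of $Z_k$ is at most
$R\binom nk\leq\e^{(3a+k)L}$. Since $1-1/p=1/L$, H\"older's inequality yields
\[
K^k\|G_k\|_{2,m}^2=\tr Z_k\leq\e^{3a+k}\e^{3aL}\nu\leq\e^{k+4aL}\nu .
\]
By \eqref{eq:hyper} and the choice of $K$, we get
$\|G_k\|_{8,m}\leq\e^{2aL-k}\sqrt\nu$.

Put $G':=\sum_{k\leq6aL}G_k$ and $P:=(G'V)^T(G'V)$. The degree of $G'V$ is at
most $7aL$. The error is at most
\[
\Lambda\,\|G-G'\|_{8,m}\bigl(\|G\|_{8,m}+\|G'\|_{8,m}\bigr)
\leq\e^{aL}\cdot2\e^{-4aL}\cdot4\e^{2aL}\nu\leq\e^{-a}\nu.\qedhere
\]
\end{proof}

Each step multiplies the degree by a factor of order $L$ and contributes a
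squared correlation of order $1/L$. What makes the next proof work is that
these contributions form a divergent series.

\begin{proof}[Proof of Proposition~\ref{prop:sos}]
Take $b^2=(1+\rho)/2$ and $L_0:=\max\{L_*,\log(2\e/\delta)\}$. Define
\[
L_i:=L_{i-1}+2\log L_{i-1},\qquad a_i:=n\e^{1-L_i},\qquad
\tau_i:=\frac1{4K\sqrt{L_i}} .
\]
Then $2a_0\leq\delta n$ and $a_{i-1}=L_{i-1}^2a_i\geq7L_ia_i$. We have
$L_i\to\infty$ and $\log\log L_i-\log\log L_{i-1}\leq2/L_{i-1}$, so
$\sum_i\tau_i^2$ diverges. Fix $\ell$, depending only on $\rho$ and $\delta$,
with $\sum_{i=1}^\ell\tau_i^2\geq16/(1-\rho)^2$. Put $c_1:=a_\ell/(2n)$, and
let $n$ be so large that $a_\ell\geq1$.

Let $m(0)=0$, and obtain $m(i)$ from $m(i-1)$ by the step $m\mapsto m^y$ of
size $\tau_i$, with a fresh uniform $y$. The coordinates of this process are
independent and identically distributed martingales. Put
$\rho':=\E\,m_1(\ell)^2\leq b^2$. Then
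\[
1\geq\rho'=\sum_{i=1}^\ell\frac{\tau_i^2}4\,\E\bigl(b^2-m_1(i-1)^2\bigr)^2
\geq\frac{4(b^2-\rho')^2}{(1-\rho)^2},
\]
and therefore $\rho'\geq\rho$. Replacing $f$ by $T_{\rho/\rho'}f$, we see that
it suffices to approximate $T_{\rho'}f$.

For a function $g(m,x)$ define
\[
\|g\|_{(i)}:=\bigl(\E\|g(m(i),\cdot)\|_{4,m(i)}^4\bigr)^{1/4},\qquad
(\mathcal E_ig)(m,x):=\E_y\frac{\mu_{m^y}(x)}{\mu_m(x)}\,g(m^y,x),
\]
with step size $\tau_i$ in $\mathcal E_i$. The weights average to $1$, so
Jensen's inequality gives $\|\mathcal E_ig\|_{(i-1)}\leq\|g\|_{(i)}$. Put
$f_\ell(m,x):=\sum_{x'}\mu_m(x')f(x')$ and $f_{i-1}:=\mathcal E_if_i$. Since
$\E\mu_{m(\ell)}=\mu_0$, we have $\|f_i\|_{(i)}\leq\|f\|_4$ for all $i$. The
ratios telescope, and
\[
f_0(0,x)=2^n\sum_{x'}f(x')\,\E\bigl[\mu_{m(\ell)}(x)\mu_{m(\ell)}(x')\bigr]
=T_{\rho'}f(x).
\]

The function $P_\ell:=f_\ell$ is positive semidefinite and does not depend on
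$x$. Starting from it, Lemma~\ref{lem:step} produces, for $i=\ell,\dots,1$,
sums of squares $P_{i-1}(m,\cdot)$ of degree $2a_{i-1}$ with
$\|P_{i-1}-\mathcal E_iP_i\|_{(i-1)}\leq\e^{-a_\ell}\|P_i\|_{(i)}$. The errors
$\eta_i:=\|P_i-f_i\|_{(i)}$ satisfy $\eta_\ell=0$ and
\[
\eta_{i-1}\leq\eta_i+\e^{-a_\ell}(\|f\|_4+\eta_i).
\]
Thus $\eta_0\leq((1+\e^{-2c_1n})^\ell-1)\|f\|_4\leq\e^{-c_1n}\|f\|_4$ for large
$n$, and we take $P=P_0(0,\cdot)$.
\end{proof}

\section{Relaxations and the Dual Code}\label{sec:dual}
Let $x$ be a uniform codeword and $z$ an independent noise vector. The received
word $y=xz$ has correlation $\sum_jz_j$ with $x$. Its moment $\E y^S$ equals
$\E z^S$ if $S$ is a parity check, and vanishes otherwise. The following
quantity therefore measures how well polynomials of low degree distinguish $y$
from a uniform word.

\begin{defn}
For a linear code $C$ and a pseudo-distribution $\pE$ of degree $D$, the
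\emph{truncated dual enumerator} is
\[
W_C(\pE):=\sum_{S\in C^\perp,\ |S|\leq D}\bigl(\pE z^S\bigr)^2 .
\]
\end{defn}

We can now state the main result.

\begin{thm}\label{thm:main}
For all $\varepsilon,\delta\in(0,1)$ there are $c>0$ and $n_0$ with the
following property. Let $C$ be a linear code of length $n\geq n_0$, and let
$\pE$ be a pseudo-distribution of degree $\delta n$ with $W_C(\pE)\leq\e^{cn}$.
Then every relaxation $Q$ of $P(C)$ of size at most $\e^{cn}$ satisfies
\[
w(Q)\geq\frac1n\sum_{j=1}^n\pE z_j-\varepsilon .
\]
\end{thm}
\begin{proof}
Let $\rho=1-\varepsilon/4$, let $c_1$ be given by Proposition~\ref{prop:sos}
for $\rho$ and $\delta/2$, and put $c:=\frac13\min\{c_1,\varepsilon^2/32\}$.
Let $r$ be the size of $Q$, and take $A_x,B_y$ from
Proposition~\ref{prop:fact}. Let $\mathcal H$ be the linear span of the pairs
$h_x:=(A_x,x)$, $x\in C$. By linearity,
\begin{equation}\label{eq:identity}
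\tr(AB_y)=A_{00}\val_Q(y)-\langle u,y\rangle
\qquad\text{for all }(A,u)\in\mathcal H\text{ and all }y.
\end{equation}

\textbf{Step 1: A density for the received word.}
For $g:\cube\to\mathcal H$ of degree at most $\delta n/2$ define
\[
\Phi(g):=\E_{x\in C}\,\pE_z\langle h_x,g(xz)\rangle .
\]
Since $|h_x|^2|g|^2-\langle h_x,g\rangle^2$ is a sum of squares and
$|h_x|^2\leq(r+1)^2+n$, the Cauchy--Schwarz inequality gives
\[
\Phi(g)^2\leq\bigl((r+1)^2+n\bigr)\,\E_x\pE_z|g(xz)|^2 .
\]
Write $|g(y)|^2=\sum_Sq_Sy^S$. Because $C$ is a group,
\[
\E_x\pE_z|g(xz)|^2=\sum_{S\in C^\perp,\ |S|\leq\delta n}q_S\,\pE z^S
\leq W_C(\pE)^{1/2}\|g\|_4^2 .
\]
Hence $|\Phi(g)|\leq\e^{2cn}\|g\|_4$ for large $n$. By the Hahn--Banach theorem
there is $\Psi:\cube\to\mathcal H$ with $\|\Psi\|_{4/3}\leq\e^{2cn}$ and
$\Phi(g)=\E_y\langle\Psi(y),g(y)\rangle$ for all these $g$. By orthogonal
projection to $\mathcal H$, the equation also holds if the values of $g$ are
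arbitrary pairs of a symmetric matrix and a vector.

Write $T_\rho\Psi(y)=(A(y),u(y))\in\mathcal H$ and $p(y):=A(y)_{00}$. Testing
with a constant $g$ and with $g(y)=(0,y)$ shows
\begin{equation}\label{eq:calib}
\E p=1,\qquad\E\langle u(y),y\rangle=\rho\sum_j\pE z_j .
\end{equation}

\textbf{Step 2: Positivity.}
Let $A^-(y)\succeq0$ be the negative part of $A(y)$. If it is not identically
zero, let $f$ be the positive multiple of $|A^-|^{-2/3}A^-$ with $\|f\|_4=1$,
where $f(y)=0$ if $A^-(y)=0$. Then $\E\tr(Af)=-\|A^-\|_{4/3}$. Let $P=F^TF$
approximate $T_\rho f$ as in Proposition~\ref{prop:sos}. We have
\[
\E\langle\Psi,(P,0)\rangle=\E_x\pE_z\bigl|F(xz)A_x^{1/2}\bigr|^2\geq0 ,
\]
and $\E\tr(Af)=\E\langle\Psi,(T_\rho f,0)\rangle$. It follows that
\begin{equation}\label{eq:neg}
\|A^-\|_{4/3}\leq\|\Psi\|_{4/3}\|T_\rho f-P\|_4\leq\e^{-cn}.
\end{equation}

\textbf{Step 3: Comparison of values.}
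Apply \eqref{eq:identity} to $(A(y),u(y))$ and average over $y$. By
\eqref{eq:calib}, \eqref{eq:neg}, and $|B_y|\leq2n$,
\[
\E[p\val_Q]\geq\rho\sum_j\pE z_j-2n\e^{-cn}.
\]
By \eqref{eq:neg}, the negative part of $p$ has mean at most $\e^{-cn}$, so the
positive part has mean at most $1+\e^{-cn}$. Also $\|p\|_{4/3}\leq\e^{2cn}$ and
$|\val_Q-nw(Q)|\leq2n$. We use \eqref{eq:conc} with $t=\varepsilon/2$, and
H\"older's inequality on the exceptional set:
\[
\E[p\val_Q]-nw(Q)\leq\frac{\varepsilon n}2(1+2\e^{-cn})
+2n\,\e^{2cn}\bigl(2\e^{-\varepsilon^2n/8}\bigr)^{1/4}
=\frac{\varepsilon n}2+o(1).
\]
Finally $\pE z_j\leq1$ implies
$\rho\sum_j\pE z_j\geq\sum_j\pE z_j-\varepsilon n/4$. The three inequalities
give the claim for large $n$.
\end{proof}

A first consequence is that the moment relaxations are optimal for each
individual code.

\begin{cor}\label{cor:optimal}
Let $\varepsilon,\delta,c,n_0$ be as in Theorem~\ref{thm:main}, and let $C$ be
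any linear code of length $n\geq n_0$. Every relaxation $Q$ of $P(C)$ of size
at most $\e^{cn}$ satisfies
\[
w(Q)\geq w(\mathcal M_{\delta n}(C))-\varepsilon .
\]
In particular, for any sequence of codes with relaxations $Q$ of size
$\e^{o(n)}$, there is $D=o(n)$ with $w(\mathcal M_D(C))\leq w(Q)+o(1)$.
\end{cor}
\begin{proof}
For each $y$ let $\pE^y$ be a pseudo-distribution attaining the maximum of
$\langle\cdot,y\rangle$ on the compact set $\mathcal M_{\delta n}(C)$. Define
$\pE g:=\E_y\pE^y_x\,g(xy)$. This is a pseudo-distribution of degree
$\delta n$, and $\sum_j\pE z_j=nw(\mathcal M_{\delta n}(C))$. For a non-empty
parity check $S$ with $|S|\leq\delta n$ we get $\pE z^S=\E y^S=0$. Thus
$W_C(\pE)=1$, and Theorem~\ref{thm:main} applies. For the last statement let
$\varepsilon$ and $\delta$ tend to zero slowly.
\end{proof}

\begin{exmp}
Suppose that $C$ has $2^k$ words and no non-empty parity check with at most
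$\delta n$ elements. The constant noise $z=(1,\dots,1)$ has $W_C=1$. Hence, for
large $n$, every relaxation of size $\e^{cn}$ has $w(Q)\geq1-\varepsilon$,
nearly the value of the whole cube. On the other hand, the standard estimate
for a maximum of subgaussian variables shows that every code with at most $2^k$
words satisfies
\begin{equation}\label{eq:true}
w(P(C))\leq\sqrt{(2k\log2)/n}.
\end{equation}
This example is a case of bounded independence, the setting of \cite{BI}, and
is included only as an illustration.
\end{exmp}

\section{Pair Interactions}\label{sec:graph}
Let $G$ be a simple $d$-regular graph on $N$ vertices, so that $C_G$ has length
$n=dN/2$. The value of $P(C_G)$ at the couplings $y$ is
\[
\max_{\sigma\in\{\pm1\}^N}\ \sum_{vw\in E(G)}y_{vw}\sigma_v\sigma_w .
\]
By \eqref{eq:true} its mean is at most $\sqrt{d\log2}\,N<0.84\sqrt d\,N$.

The basic relaxation has size $N$. It consists of the edge entries of all
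positive semidefinite matrices with unit diagonal, and its value is at most
$N/2$ times the largest eigenvalue of the signed adjacency matrix. For a random
regular graph with random signs, this eigenvalue is at most $2\sqrt{d-1}+o(1)$
with high probability \cite{MOP}. The basic relaxation then has value less than
$\sqrt d\,N$. We show that exponentially larger relaxations gain almost
nothing.

\begin{thm}\label{thm:graph}
For every $\varepsilon\in(0,1)$ there is $d_0$, and for every $d\geq d_0$ there
is $c>0$, with the following property. Let $G$ be a uniformly random simple
$d$-regular graph on $N$ vertices, where $dN$ is even. With probability tending
to one as $N\to\infty$, every relaxation $Q$ of $P(C_G)$ of size at most
$\e^{cN}$ satisfies
\[
\E_y\val_Q(y)\geq(1-\varepsilon)\sqrt d\,N .
\]
\end{thm}

By Example~\ref{ex:models}, this covers the relaxations of the marginal
polytope at zero external field. It covers in particular the usual moment
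relaxation in the variables $\sigma_v$, up to a degree linear in $N$.

We need noise with mean close to $2/\sqrt d$ on each edge whose correlation
around a cycle of length $\ell$ decays faster than $d^{-\ell/2}$. Independent
noise reaches only the mean $1/\sqrt d$. The remedy is to make the sum of the
noise at each vertex nearly constant, which is the idea behind the quiet
plantings of \cite{BKW,BBKMW}. We realize it by a local rule.

Fix $\theta\in(0,2)$, and choose $\gamma\in(0,1)$ such that
$\beta:=2\gamma-\gamma^2$ satisfies $\theta^2/4<\beta<1$. Let $d\geq64$, and
let $\xi_e$ be independent uniform signs on the edges. Put
$s_v:=d^{-1/2}\sum_{e\ni v}\xi_e$ if this number has absolute value at most
$d^{1/6}$, and $s_v:=0$ otherwise. For $e=vw$ define
\[
m_e:=(1-4d^{-1/3})\,\xi_e+\frac{\theta-\gamma s_v-\gamma s_w}{\sqrt d}
\in[-1,1].
\]
Given $\xi$, let the $z_e$ be independent signs with means $m_e$. Then
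\[
\E z_e=\frac\theta{\sqrt d},\qquad \E z^S=\E\prod_{e\in S}m_e .
\]

Let $S$ be a parity check with vertex set $X$. We call $v\in X$ \emph{plain} if
it has exactly two neighbors in $X$, in the graph $G$. Splitting $S$ at all
other vertices decomposes it into \emph{pieces}. A piece is either a cycle of
plain vertices, or a path, possibly closed, whose inner vertices are plain and
whose ends are not.

\begin{prop}\label{prop:noise}
For all sufficiently large $d$ there are $t<1$ and $K\geq1$, depending only on
$d,\theta,\gamma$, such that in every simple $d$-regular graph a parity check
$S$ with $k$ pieces satisfies
\[
|\E z^S|\leq K^k\bigl(t/\sqrt d\bigr)^{|S|}.
\]
\end{prop}
\begin{proof}
Write $m_e=\sum_{i,i'\in\{0,1\}}c_{ii'}(\xi_e)s_v^is_w^{i'}$. Define
$4\times4$ matrices, indexed by $\{0,1\}^2$, by
\[
U_{ij,i'j'}:=\E\bigl[c_{ii'}(\xi_e)\,\xi_e^{j+j'}\bigr],\qquad
V_{ij,i'j'}:=\E\bigl[s_v^{i+i'}\xi_e^j\,\xi_{e'}^{j'}\bigr],
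\]
where $e\neq e'$ are edges at $v$. Then
\[
\E[s_v^{i+i'}\mid\xi_e,\xi_{e'}]
=\sum_{j,j'}V_{ij,i'j'}\,\xi_e^j\,\xi_{e'}^{j'}.
\]

Condition on the $\xi_e$ for all edges at the vertices of $X$ that are not
plain. The products of the $m_e$ over different pieces are then independent,
because no edge of $G$ joins plain vertices of different pieces. Within a
piece, average first over the edges leaving $X$ and then over the remaining
edges of the piece. For a cycle of length $\ell$ the result is $\tr(UV)^\ell$.
For a path of length $\ell\geq2$ it is $u^TV(UV)^{\ell-2}u'$, where the vectors
$u,u'$ come from the two end edges and have entries in $[-1,1]$. A path of
length one contributes at most $1$ in absolute value. It therefore suffices to
show that the spectral radius of $\sqrt d\,UV$ is less than $1$ for large $d$.

This matrix is similar to $\tilde U\tilde V$, where
\[
\tilde U_{ij,i'j'}:=d^{(1-j-j')/2}\,U_{ij,i'j'},\qquad
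\tilde V_{ij,i'j'}:=d^{(j+j')/2}\,V_{ij,i'j'} .
\]
Let $f_{ij}$ be the standard basis vectors, and put $f:=f_{00}$ and
$g:=f_{01}-\gamma f_{10}$. Reading off the coefficients of $m_e$, we find that
$\tilde U$ tends to
\[
U_\infty=\theta ff^T+fg^T+gf^T
\]
as $d\to\infty$. The truncation in $s_v$ occurs with probability at most
$2\exp(-d^{1/3}/2)$, so it does not affect the limit $V_\infty$ of $\tilde V$.
An entry of $V_\infty$ equals $1$ if $(i+i',j+j')$ is $(0,0)$, $(1,1)$, or
$(2,0)$. It equals $2$ if this pair is $(2,2)$, and $0$ otherwise. Hence
\[
f^TV_\infty f=1,\qquad f^TV_\infty g=0,\qquad g^TV_\infty g=-\beta .
\]
The range of $U_\infty V_\infty$ lies in the span of $f$ and $g$, and this
matrix maps $f$ to $\theta f+g$ and $g$ to $-\beta f$. Its non-zero eigenvalues
are thus the roots of $\lambda^2-\theta\lambda+\beta$. They are complex
conjugates of modulus $\sqrt\beta<1$. Continuity of the spectral radius
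completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
We use two standard properties of random $d$-regular graphs, for fixed
$d\geq3$.
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is $\delta\in(0,1)$ such that, with
probability tending to one, every set $X$ of at most $\delta n$ vertices spans
at most $(1+\eta)|X|$ edges \cite[Theorem 4.16]{HLW}.
\item[(b)] For every fixed $\ell$, the number $N_\ell$ of cycles of length
$\ell$ is bounded in probability \cite{Bol}.
\end{enumerate}

Take $\theta=2-\varepsilon$, and let $d,t,K$ be as in
Proposition~\ref{prop:noise}. Choose $\eta>0$ with $t_1:=K^{(d+1)\eta}t<1$,
take $\delta$ from (a), and assume that $G$ has the property stated there.

Let $S$ be a parity check with $|S|\leq\delta n$ and vertex set $X$, so that
$|X|\leq|S|$. Every vertex of $X$ has at least two neighbors in $X$. By (a), at
most $2\eta|X|$ of them are not plain, so at most $d\eta|S|$ pieces are paths.
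At most $\eta|S|+N'$ pieces are cycles, where
$N':=\sum_{\ell\leq1/\eta}N_\ell$. Therefore
\[
|\E z^S|\leq K^{N'}\bigl(t_1/\sqrt d\bigr)^{|S|}.
\]
Every parity check is an edge-disjoint union of cycles. Regarding the law of
$z$ as a pseudo-distribution $\pE$ of degree $\delta n$, we obtain
\[
W_{C_G}(\pE)\leq K^{2N'}\prod_\ell\bigl(1+(t_1^2/d)^\ell\bigr)^{N_\ell}
\leq K^{2N'}\exp\Bigl(\sum_\ell N_\ell\,(t_1^2/d)^\ell\Bigr).
\]
Since $N_\ell\leq Nd^\ell$, the terms with $\ell>\ell_0$ contribute at most
$Nt_1^{2\ell_0}/(1-t_1^2)$ to the sum. Here $\ell_0$ is arbitrary, so (b) shows
that $N^{-1}\log W_{C_G}(\pE)\to0$ in probability.

Now apply Theorem~\ref{thm:main} with $\varepsilon/\sqrt d$ in place of
$\varepsilon$. With probability tending to one, every relaxation of size at
most $\e^{cN}\leq\e^{cn}$ satisfies
\[
\E_y\val_Q(y)\geq\frac{\theta-\varepsilon}{\sqrt d}\cdot\frac{dN}2
=(1-\varepsilon)\sqrt d\,N.\qedhere
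\]
\end{proof}

We close with the limits of these results. The constants $c$ given by the proof
are extremely small, and Theorem~\ref{thm:graph} identifies the optimal value
only as $d\to\infty$. Moreover, Theorem~\ref{thm:main} measures size and degree
on the scale of the length $n$. It is informative for hierarchical models in
which the number of interactions is proportional to the number of variables. It
says nothing new about the complete pair interaction model, whose polytope has
only $\e^{O(\sqrt n)}$ vertices. To reach that case by the same method, one
would need a version of Proposition~\ref{prop:sos} whose error is exponentially
small in the degree, uniformly in $n$.

\end{document}
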